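# WHICH COST OPERATORS CONVERGE WITHOUT PERTURBATION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Thompson proved that their cell cost operator converges on degenerate transportation problems without perturbation, and left the area cost operator undecided. We determine all operators with this property on tableaus with at least 49 rows and 49 columns. The operator with direction $\gamma$ converges on every such problem, however ties are broken, if and only if $\gamma$ vanishes outside one row or one column, up to row and column constants. Every other $\gamma$, used as a cost matrix, admits a cycle of twelve simplex pivots for suitable rims, and on the assignment problem if $\gamma$ is square. We also show that the area cost operator algorithm can cycle on a $7\times7$ assignment problem. A row-by-row variant has the step bounds of the area algorithm and the simple steps of the cell algorithm, and converges without perturbation. Finally, the convergence theorem for a single cost does not extend to totally unimodular linear programs.

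*Key words:* Transportation Problem, Cost Operator, Degeneracy, Cycling, Network Simplex Method.

## 1. Introduction

The cell cost operator algorithm of Srinivasan and Thompson [13] has an unusual property for a primal basic method: it cannot cycle, however its ties are resolved. The proof adapts an argument of Szwarc [14]. Their area cost operator algorithm raises several costs together and has a step bound about half as large. For degenerate problems, however, they could not prove that it converges without perturbation, and they remarked that it may cycle.

The two algorithms use special cases of one operation, which moves the cost matrix in a direction $\gamma$ while maintaining an optimal basis [12]. In the present paper we ask which directions share the convergence property of a single cell. Equivalently, for which cost matrices is the stepping-stone method safe from cycling whatever the rims?

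Call $\gamma$ a *line matrix* if, after constants are added to its rows and columns, its nonzero entries lie in one row or one column. Line matrices never cycle. Our main result, Theorem 5, is that on tableaus with at least 49 rows and 49 columns every other matrix does. Thus cycling requires no special numerical relation among the costs. For almost every $n\times n$ cost matrix with $n\ge49$ it is possible at each of the $n!$ vertices of the assignment problem.

Earlier work on cycling has mostly constructed particular examples or rules that prevent it. Gassner [7] gave an example for the transportation problem. Cunningham [5] gave one for the network simplex method and proved restrictions on when cycling can occur. Cunningham and Klincewicz [6] showed that a network example with basis size two needs at least ten pivots. For general linear programs see [8, 10]. Cycling is prevented by strongly feasible bases [3, 4], and there are rules that bound the number of consecutive degenerate pivots [9]. We know of no earlier classification of the cost matrices that can cycle. The convergence half of ours is a short extension of Szwarc's idea; the main contribution is the converse.

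Throughout, "can cycle" means that some choice among the eligible entering and leaving cells produces a cycle. This is the possibility that Theorem 1 of [13] excludes. We make no claim about a particular pivot rule, or about how often cycling occurs in practice.

Section 2 gives the notation. The line cost operator algorithm is stated in Section 3, and its convergence and bounds are proved in Section 4. Section 5 settles the question about the area algorithm, and Section 6 contains the classification. The totally unimodular example is in Section 7.

## 2. Notation and definitions

We consider $m\times n$ transportation problems, $m\le n$, with costs $c_{ij}$ and positive *rims* $a_i$, $b_j$, where $\sum a_i=\sum b_j=T$. A *line* is a row or a column. The cells are the edges of a complete bipartite graph $K$ on the lines, and a *basis* is a spanning tree of $K$. Simple closed paths in a graph are called *circuits*; the word *cycle* is reserved for sequences of bases.

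Let $\gamma$ be a real $m\times n$ matrix. The *length* $\ell$ of a path or circuit in $K$ is the sum of $\gamma_{ij}$ over the cells traversed from row to column, minus the sum over those traversed from column to row. A circuit is *unbalanced* if its length is nonzero. To *normalize* $\gamma$ is to add constants to its rows and columns. This does not change the length of any circuit. If a subgraph has no unbalanced circuit, $\gamma$ can be normalized to vanish on it.

**Definition 1.** Let $B$ be a feasible basis. Add a cell to $B$ and traverse the resulting circuit so that this cell runs from row to column. The cells traversed from column to row are the *givers*. If the circuit has negative length, exchanging the new cell for any giver of least shipment is a *$\gamma$-pivot*. We say that $\gamma$ *cycles* if a nonempty sequence of $\gamma$-pivots returns to its first basis.

These are the simplex pivots for the cost matrix $\gamma$. Along a cycle the shipments do not change, since any change would decrease $\sum\gamma_{ij}x_{ij}$.

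**Definition 2.** The *cost operator with direction $\gamma$* [12, 13] maintains an optimal basis for the costs $c+\delta\gamma$ as $\delta$ increases. It does so by $\gamma$-pivots whose entering cell has zero reduced cost for the current costs.

If $c=0$, the operator may make any $\gamma$-pivot at $\delta=0$. Hence the operator is finite for all costs and all resolutions of ties exactly when $\gamma$ does not cycle.

We recall the two algorithms of [13]. Put $p_i=\min_j c_{ij}$ and $q_j=\min_i(c_{ij}-p_i)$. Given a feasible basis $B$, let
$$A=\{(i,j)\in B : c_{ij}>p_i+q_j\}.$$
The costs on $A$ are lowered to $p_i+q_j$, which makes $B$ optimal, and are then raised to their true values $c^*_{ij}$. The cell algorithm (A1) takes $\gamma$ to be the indicator of one cell of $A$. The area algorithm (A2) takes the indicator of $A$. A cell is dropped from $A$ when it reaches its true cost. It is also dropped when it leaves the basis, and its true cost is then restored at once. Among tied givers, (A2) prefers a cell of $A$.

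**Definition 3.** Let $\Omega$ be a set of cells containing no circuit, and normalize $\gamma$ to vanish on $\Omega$. The network $N(\Omega)$ has one node for each component of $\Omega$, regarded as a forest on all the lines. Each cell $(i,j)$ joining two components is an arc of length $\gamma_{ij}$ from the component of row $i$ to that of column $j$. Paths and circuits may traverse arcs backward, with the sign of the length reversed. If $\Omega$ is the set of positive cells of a basic feasible solution $x$, we write $N(x)$.

**Remark 1.** The bases containing $\Omega$ correspond to the spanning trees of $N(\Omega)$. Each circuit of $N(\Omega)$ lifts to a circuit of $K$ of the same length. In a $\gamma$-pivot between two such bases, the entering arc is forward and the leaving arc is backward on a negative circuit of $N(\Omega)$.

Conversely, suppose that an arc added to a spanning tree of $N(x)$ is forward on a negative circuit. Every backward arc of that circuit is a giver with zero shipment, so exchanging it for the new arc is a $\gamma$-pivot.

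Since the rims are positive, each node of $N(x)$ contains a row and a column. Thus *any two nodes of $N(x)$ are joined by an arc in each direction*.

## 3. The line cost operator algorithm

The following algorithm raises together the cells of $A$ in one row. Working through the problem a line at a time is an old idea in primal methods; compare [1, 2].

**(A3) Line cost operator algorithm**

(1) Find a feasible basis $B$ and the set $A$. Lower the costs on $A$ as above, and put $u_i=p_i$, $v_j=q_j$.

(2) If $A=\emptyset$, stop. Otherwise choose a row $r$ containing a cell of $A$.

(3) Let $A_r$ be the set of cells of $A$ in row $r$. If it is empty, go to (2).

(4) Let $I_R$ and $J_R$ be the rows and columns in the component of row $r$ in $B-A_r$. Let $J_C$ be the remaining columns.

(5) Let $\mu$ be the minimum of $c_{ij}-u_i-v_j$ over $(I_R\times J_C)-A_r$, or $\infty$ if this set is empty. Let $\mu'$ be the minimum of $c^*_{ij}-c_{ij}$ over $A_r$. Put $\delta=\min(\mu,\mu')$.

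(6) Add $\delta$ to the costs on $A_r$ and to $u_i$ for $i\in I_R$. Subtract $\delta$ from $v_j$ for $j\in J_R$.

(7) If $\delta=\mu'$, drop from $A$ the cells that have reached their true costs. Otherwise bring in any cell attaining $\mu$ and remove any giver of least shipment. If the removed cell is in $A$, restore its cost and drop it. Go to (3).

A *step* consists of operations (4)–(7). As in (A1), it requires one search of a tree and one minimum over a rectangle of cells. Every step preserves primal feasibility, dual feasibility and complementary slackness for the current costs. The basis is therefore optimal for the true costs when the algorithm stops.

## 4. Convergence and bounds for line cost operators

**Theorem 1.** *Let $\Omega$ be the set of cells common to all bases in a cycle of $\gamma$-pivots. Then no node of $N(\Omega)$ lies on every unbalanced circuit of $N(\Omega)$. In particular, a line matrix does not cycle.*

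**Proof.** Suppose that the node $W$ lies on every unbalanced circuit. Normalize so that all arcs not incident with $W$ have length zero. For an arc $e$ at $W$, let $\lambda(e)$ be its length when traversed away from $W$.

Call an arc *active* if it belongs to some basis of the cycle. No arc belongs to all these bases, so each active arc both enters and leaves. There is an active arc at $W$, because every basis is connected. Choose such an arc $e^*$ with $\lambda(e^*)$ as large as possible.

The circuit of each pivot consists of active arcs and is negative, so it passes through $W$. If it departs from $W$ by $e$ and returns by $f$, its length is $\lambda(e)-\lambda(f)<0$. Hence $e\ne e^*$. It follows that $e^*$ is traversed toward $W$ on every pivot circuit containing it. But $e^*$ is forward when it enters and backward when it leaves, a contradiction.

For a line matrix, the node containing the exceptional line lies on every unbalanced circuit. ∎

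**Theorem 2.** *Algorithm (A3) converges without perturbation, however ties are broken. On a nondegenerate problem with integer rims it takes at most $T$ steps. On any problem with integer rims, perturbed as in* [13, Remark 1], *it takes at most $m(T+1)$ steps.*

**Proof.** Let $\gamma$ be the indicator of $A_r$. The entering cell in operation (7) closes a circuit of length $-1$. So while $A$ is unchanged the steps are $\gamma$-pivots for a line matrix, and by Theorem 1 no basis is repeated. Since $A$ only shrinks, the algorithm is finite.

Suppose that all basic shipments are at least $\eta>0$, and consider $\sum_{(r,j)\in A_r}x_{rj}\le a_r$. Each step reduces this sum by at least $\eta$, either by a pivot or by dropping a basic cell from $A_r$. Row $r$ therefore takes at most $a_r/\eta$ steps.

For a nondegenerate integer problem we may take $\eta=1$. The perturbation adds $1/m$ to every supply and 1 to one demand. It gives $\eta=1/m$ and total supply $T+1$ [13, Remark 1]. ∎

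These are the bounds obtained in [13] for (A2). The corresponding bounds there for (A1) are $2T-1$ and $m(2T+1)-1$.

## 5. Cycling of the area cost operator algorithm

All our transportation cycles come from one pattern. In $N(x)$, let $P$ be a path from $s'$ to $s$, and let $Q$ be a path from $t'$ to $t$ with no node in common with $P$. Either path may be a single node. Let $z_1,z_2,z_3$ be three nodes on neither path, and choose arcs
$$e_k:s\to z_k,\qquad f_k:z_k\to t',\qquad g_k:z_k\to s',\qquad h_k:t\to z_k\qquad(k=1,2,3).$$
A bar denotes backward traversal. Consider the following four circuits, together with the eight obtained by shifting the subscripts cyclically:
$$e_2\,f_2\,Q\,h_1\,\bar e_1,\qquad f_3\,\bar f_2\,\bar e_2\,\bar P\,\bar g_3,\qquad g_1\,\bar g_3\,f_3\,Q\,h_1,\qquad h_2\,\bar e_2\,\bar P\,\bar g_1\,\bar h_1. \tag{1}$$

**Lemma 1.** *If these twelve circuits are negative, there is a cycle of twelve $\gamma$-pivots at $x$.*

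**Proof.** Keep $P$ and $Q$ in the tree throughout, and attach each node outside the pattern to $s$ by a fixed arc. Four further arcs complete the tree. Exchange them as follows.

| Four arcs in the tree | Enters | Leaves |
|---|---|---|
| $e_1,h_1,f_2,g_3$ | $e_2$ | $e_1$ |
| $e_2,h_1,f_2,g_3$ | $f_3$ | $f_2$ |
| $e_2,h_1,f_3,g_3$ | $g_1$ | $g_3$ |
| $e_2,h_1,f_3,g_1$ | $h_2$ | $h_1$ |

The circuits created are those of (1), in order, and each leaving arc is backward. By Remark 1 the exchanges are $\gamma$-pivots. They end with $e_2,h_2,f_3,g_1$, which is the initial set with its subscripts shifted. Three rounds restore the initial tree. ∎

**Example 1.** Take the $7\times7$ assignment problem with $c_{11}=c_{22}=1$ and all other costs zero. Start from the seven diagonal cells, each with shipment 1, and the zero cells
$$(3,2),\ (2,4),\ (3,5),\ (1,5),\ (6,1),\ (7,4).$$
Then $A=\{(1,1),(2,2)\}$. All modified costs and dual variables are zero, so (A2) may make the following pivots.

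| Enters | Rest of the circuit (givers starred) | Leaves |
|---|---|---|
| (3,6) | (6,6)\*, (6,1), (1,1)\*, (1,5), (3,5)\* | (3,5) |
| (7,1) | (6,1)\*, (6,6), (3,6)\*, (3,2), (2,2)\*, (2,4), (7,4)\* | (6,1) |
| (5,4) | (7,4)\*, (7,1), (1,1)\*, (1,5), (5,5)\* | (7,4) |
| (1,6) | (3,6)\*, (3,2), (2,2)\*, (2,4), (5,4)\*, (5,5), (1,5)\* | (1,5) |

Each circuit has length $-1$. The cells of $A$ have positive shipments, so the preference for removing them never applies. The four pivots permute the indices $5\to6\to7\to5$, and after twelve pivots the algorithm is back at its starting basis.

**Theorem 3.** *Let $A$ be a nonempty set of cells containing no circuit.*

*(a) If $A$ is connected, (A2) cannot cycle while its set is $A$.*

*(b) If $A$ is disconnected, and at least four rows and four columns contain no cell of $A$, there is a problem with 0–1 costs on which (A2) starts with the set $A$ and cycles.*

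**Proof.** (a) During such a cycle the cells of $A$ stay in the basis. They therefore lie in one node of $N(\Omega)$, and this node lies on every unbalanced circuit. This contradicts Theorem 1.

(b) Choose $(i,j)$ and $(i',j')$ in different components of $A$. Let $r_0,\dots,r_3$ be rows and $k_0,\dots,k_3$ columns free of $A$. Form five trees:

- $Y$ is the component of $A$ containing $(i,j)$.
- $z_1,z_2,z_3$ are the cells $(r_1,k_1)$, $(r_2,k_2)$, $(r_3,k_3)$.
- $X$ is the component of $A$ containing $(i',j')$, together with $(r_0,j')$ and $(i',k_0)$. Every remaining component of $A$, and every remaining line, is attached to $X$ by one cell in row $r_0$ or column $k_0$.

Ship one unit on each cell of these trees, and define the rims accordingly. Give the cells of $A$ cost 1 and all other cells cost 0. Then every $p_i$ and $q_j$ is zero, and the algorithm starts with the set $A$.

Apply Lemma 1 with $P$ the single node $X$, with $Q$ the single node $Y$, and with
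$$e_l=(r_0,k_l),\quad f_l=(r_l,j),\quad g_l=(r_l,k_0),\quad h_l=(i,k_l)\qquad(l=1,2,3).$$
When lifted to $K$, each of the twelve circuits contains exactly one cell of $A$, and contains it as a giver. This cell is $(i,j)$ for the first and third circuits of (1), and $(i',j')$ for the other two. All twelve lengths are thus $-1$. As in Example 1, the pivots are permitted by (A2). ∎

## 6. Cycling of all other cost operators

A general matrix need not have a block of zeros in which to place the pattern. Instead we remove its most unbalanced short circuits and join them in series. This produces paths $P$ and $Q$ that outweigh the circuits on the remaining nodes.

**Theorem 4.** *Suppose that $N(x)$ has at least 49 nodes and contains two unbalanced circuits with no common node. Then there is a cycle of twelve $\gamma$-pivots at $x$.*

**Proof.** Call a circuit *short* if it has two or three nodes. A longer circuit has a chord, which splits it into two circuits whose lengths add up to its own. Hence there are disjoint short unbalanced circuits $H_1$ and $H_2$.

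Choose short circuits $G_1,\dots,G_{12}$ in succession. Each is disjoint from $H_1$, $H_2$ and its predecessors, and subject to this has the greatest absolute length. At most 42 nodes have been used. From the rest take seven nodes $s,s',t,t',z_1,z_2,z_3$, and let $\rho$ be the greatest absolute length of a short circuit on these seven. Then
$$|\ell(G_k)|\ge\rho\qquad(k=1,\dots,12).$$
A circuit on five of the seven nodes is split by two chords into three triangles. Its absolute length is therefore at most $3\rho$.

On each of $H_1,G_1,\dots,G_6$ mark two nodes. The circuit consists of two routes from the first marked node to the second, whose lengths differ by the absolute length of the circuit. Join $s'$, these seven circuits, and $s$ in series by arbitrary arcs. Taking all the longer routes, or all the shorter ones, gives two paths from $s'$ to $s$. Their lengths differ by at least
$$|\ell(H_1)|+6\rho>6\rho.$$

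Fix an arc $\sigma$ between $s'$ and $s$, traversed from $s'$ to $s$. One of the two paths, call it $P$, satisfies $|\ell(P)-\ell(\sigma)|>3\rho$. If necessary, reverse $P$ and $\sigma$ and exchange the names $s$ and $s'$. We then have
$$\ell(P)>\ell(\sigma)+3\rho. \tag{2}$$
In the same way, $H_2,G_7,\dots,G_{12}$ give a path $Q$ and an arc $\tau$, both traversed from $t'$ to $t$, with
$$\ell(Q)<\ell(\tau)-3\rho. \tag{3}$$

Now choose arcs $e_k,f_k,g_k,h_k$ as in Section 5; they exist by Remark 1. In any of the twelve circuits, replace $\bar P$ by $\bar\sigma$, or $Q$ by $\tau$. The result is a circuit on five of the seven nodes, of length at most $3\rho$. By (2) and (3), undoing the replacement lowers the length by more than $3\rho$. All twelve circuits are therefore negative, and Lemma 1 applies. ∎

The next lemma describes when two disjoint unbalanced circuits fail to exist. It is an elementary analogue, for real lengths on complete graphs, of the known description of signed graphs without two disjoint negative circuits; see [11].

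**Lemma 2.** *Let $G$ be either $K$ with $m,n\ge49$, or a network $N(x)$ with at least 49 nodes. If $G$ has no two disjoint unbalanced circuits, then $\gamma$ can be normalized so that any two edges of $G$ of nonzero length have a common end.*

For $N(x)$, normalization here keeps $\gamma$ zero on the positive cells. It adds a constant to the rows of a node and subtracts the same constant from its columns.

**Proof.** We may assume that there is an unbalanced circuit. By taking chords we find one with at most four nodes. Let $U$ be the set of all other nodes. There is no unbalanced circuit in $U$, so we can normalize all edges within $U$ to length zero.

For each node $v\notin U$, fix one edge to each of its neighbors in $U$; there are at least 45 such neighbors. Normalize at $v$ so that zero is a most frequent length among these edges, traversed away from $v$.

We claim that if an edge $vw$ has nonzero length, and $Z$ is a set of at most four other nodes, then $vw$ lies on an unbalanced four-node circuit avoiding $Z$. Suppose not. Take any distinct nodes $v',w'\in U-Z-\{v,w\}$, with $v'$ a neighbor of $v$ and $w'$ a neighbor of $w$. They are adjacent, by an edge of length zero. Using the fixed edges, the circuit $v,w,w',v'$ gives
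$$\ell(vw)+\ell(ww')-\ell(vv')=0.$$
It follows that $\ell(vv')$ is the same for all admissible $v'$. This common value is zero: that is clear if $v\in U$, and otherwise it is the value on more than half of the fixed edges at $v$. Similarly $\ell(ww')=0$. Hence $\ell(vw)=0$, a contradiction, and the claim is proved.

Suppose two edges of nonzero length had no common end. Apply the claim to the first, with $Z$ the ends of the second. Then apply it to the second, with $Z$ the nodes of the circuit just found. This gives two disjoint unbalanced circuits, contrary to the hypothesis. ∎

**Theorem 5.** *Let $\gamma$ be a real $m\times n$ matrix with $m,n\ge49$. The following are equivalent.*

*(a) $\gamma$ is a line matrix.*

*(b) $\gamma$ does not cycle for any positive rims.*

*(c) The cost operator with direction $\gamma$ converges without perturbation on every $m\times n$ problem, however ties are broken.*

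*If they fail, there is a cycle of twelve $\gamma$-pivots on a problem with integer rims. When $m=n$ this problem can be taken to be the assignment problem.*

**Proof.** The equivalence of (b) and (c) was noted after Definition 2, and (a) implies (b) by Theorem 1.

Suppose $\gamma$ is not a line matrix. In a bipartite graph, edges that meet pairwise have a common end. By Lemma 2, therefore, $K$ has two disjoint unbalanced circuits. By taking chords we may assume that each has four nodes. Renumber the lines so that one circuit uses rows and columns 1, 2 and the other uses rows and columns 3, 4.

Put $x_{ii}=1$ for $i\le m$ and $x_{mj}=1$ for $j>m$, with all other shipments zero, and define the rims accordingly. The network $N(x)$ has $m\ge49$ nodes. Its arcs $(1,2),(2,1)$ form an unbalanced circuit, and so do its arcs $(3,4),(4,3)$. Theorem 4 gives the cycle. ∎

**Corollary.** *Let $\gamma$ be $n\times n$ with $n\ge49$. Suppose that it cannot be normalized to vanish outside the union of one row and one column, or outside a $3\times3$ submatrix. Then $\gamma$ cycles at every vertex of the assignment problem. In particular this holds if every four-node circuit of $K$ is unbalanced, and hence for almost all matrices and for all strictly Monge matrices.*

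**Proof.** Let $x$ be a vertex. If Theorem 4 does not apply to $N(x)$, then after normalization the arcs of nonzero length meet pairwise, by Lemma 2. They therefore share a node or lie within three nodes. These are the two excluded forms. Each form has a $2\times2$ submatrix of zeros, which proves the last assertion. ∎

**Remark 2.** The same argument describes any basic feasible solution $x$ for which $N(x)$ has at least 49 nodes. Cycling at $x$ is possible unless the nonzero arcs can be normalized to share a node or to lie within three nodes. In the first case it is impossible, by Theorem 1. We do not classify the second case, which is not needed for Theorem 5.

**Remark 3.** We have not tried to minimize the constant 49, but some assumption on the size is needed. The $3\times3$ identity is not a line matrix, yet no $3\times3$ matrix cycles.

Indeed, by Theorem 1 a cycle would need $N(\Omega)$ to have three nodes, and hence exactly one arc for each ordered pair of nodes. Every pivot circuit would consist of a directed path $u\to v\to w$ and the arc $u\to w$, and the pivot would either create or destroy that path. Which of the two occurs depends only on the sign of the circuit. So no directed path can be both created and destroyed, as a cycle would require.

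## 7. Cell cost operators for totally unimodular problems

Convergence for a single cost might be expected to follow from total unimodularity alone. It does not. Our example is a series-parallel extension of the matroid $R_{10}$ in Seymour's decomposition theorem [15], but the verification needs no matroid theory.

**Theorem 6.** *There is a linear program with a single nonzero cost on which the simplex method can cycle, although all its tableaus, including the objective row, are totally unimodular.*

**Proof.** Take nodes $R_1,R_2,R_3$ and $C_1,C_2,C_3$. For each pair $(i,j)$ add a large *bundle* of nodes $z$, each with arcs $R_i\to z$ and $C_j\to z$. Put $\beta=1$ at the $R_i$, $\beta=-1$ at the $C_j$, and $\beta=0$ elsewhere. The problem is to maximize $\lambda\ge0$ over nonnegative flows with net outflow $\lambda\beta(v)$ at every node $v$. One redundant equation is omitted. All right-hand sides are zero, so every basis is feasible.

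A basis is either a spanning tree, with determinant $\pm1$, or $\lambda$ together with a spanning forest of two components. In the second case the determinant is $\pm\beta(X)$, where $X$ is one component. The two components divide $K_{3,3}$ into connected, possibly empty, parts, so $|\beta(X)|\le1$. Hence every basis has determinant $\pm1$ and every tableau is totally unimodular. The objective row is, up to sign, a unit row or a copy of the row of $\lambda$, so it can be included.

We use bases consisting of $\lambda$ and a forest described by a two-component forest $F$ of $K_{3,3}$. For each edge of $F$, one node of its bundle has both arcs basic. Every other bundle node *hangs* by one arc from $R_i$ or from $C_j$. The *balance* of a bundle is the number of nodes hanging from $R_i$ minus the number hanging from $C_j$.

Add an edge to $F$ to form a spanning tree of $K_{3,3}$. Give the edges of this tree their *values* in the corresponding basic solution, feasible or not, of the $3\times3$ assignment problem. As $\lambda$ increases, an edge of value $+1$ has rising flow on $R_i\to z$ and falling flow on $C_j\to z$. For value $-1$ the reverse holds.

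Thus an edge of nonzero value can be added, by bringing in the rising arc of a node that hangs from the appropriate end. Any edge of nonzero value can then be removed, by dropping its falling arc. Together these two moves are a simplex pivot. Each move changes the balance of the bundle concerned by the value of its edge.

Let $F(i,j)$ consist of the four cells other than $(i,j)$ in row $i$ or column $j$. Write $i',i''$ for the other rows and $j',j''$ for the other columns. The following three pivots lead from $F(i,j)$ to $F(i',j)$.

| Added | Value | Removed | Value |
|---|---|---|---|
| $(i',j')$ | $+1$ | $(i,j'')$ | $+1$ |
| $(i',j'')$ | $+1$ | $(i,j')$ | $+1$ |
| $(i,j)$ | $+1$ | $(i',j)$ | $-1$ |

By symmetry we can change the column index in the same way. Make a closed tour through all nine forests $F(i,j)$. A bundle $(i,j)$ receives $-1$ only on arrival at $F(i,j)$, and this is canceled by the $+1$ it receives on departure. Every balance therefore rises by a nonnegative amount. The amount is even, because each edge is added as often as it is removed.

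At $F(i,j)$ there is also the pivot that adds and then removes $(i,j)$, whose value is $-1$. This lowers its balance by 2 and leaves $F(i,j)$ unchanged. Inserting such pivots into the tour makes every net change zero.

If the bundles start with enough nodes hanging from each end, the whole sequence can be carried out. It ends at the initial basis up to a permutation within the bundles, so it can be repeated indefinitely. Since there are finitely many bases, the method cycles. ∎
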